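\documentclass[10pt, conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\X}{{\cal X}}
\newcommand{\M}{{\cal M}}
\newcommand{\D}{{\cal D}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sym}{{\mathfrak S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sh}{\operatorname{Sh}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On Polynomial-Time Estimation of the Partition Function of Symmetric Nearest-Neighbor Models on the Two-Dimensional Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We consider spin models on the $L\times L$ torus with a fixed finite alphabet and the same symmetric nonnegative weight on every edge. We show that the partition function of every such model can be estimated deterministically, to relative error $\epsilon$, in time polynomial in $L$ and $1/\epsilon$. The side $L$ is assumed even unless the weight is positive semidefinite. There is no condition on the temperature, and hard constraints are allowed. The result covers the Potts and clock models, and every model whose local function and its Fourier transform are both nonnegative. It also shows that the capacity of every two-dimensional constraint given by one symmetric nearest-neighbor rule can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$. The proof applies normal factor graph duality to the group that permutes many copies of the model, and obtains a logarithmic bound on entanglement that holds even at critical points.
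\end{abstract}

\section{Introduction}

Estimating the partition function of a two-dimensional model is a basic task in statistical physics and in the theory of constrained codes. Let $\X$ be an alphabet of size $q\geq 2$, and let $B:\X\times\X\to[0,\infty)$ be symmetric and not identically zero. The models of this paper have partition function
\begin{equation}
Z_L:=\sum_{x}\prod_{\{i,j\}}B(x_i,x_j),
\label{eq:model}
\end{equation}
where $x$ assigns a spin in $\X$ to each point of the $L\times L$ torus and the product is over adjacent pairs. An external field can be absorbed into $B$. We call $L\geq4$ \emph{admissible} if $L$ is even or the matrix $B$ is positive semidefinite. The \emph{free energy} $f$ is the limit of $L^{-2}\log Z_L$ along admissible $L$. When $B$ takes values in $\{0,1\}$, it is the capacity of the constraint defined by $B$.

The starting point of this work is the analysis of Al-Bashabsheh and Mao \cite{AM14}, which builds on experiments of Molkaraie and Loeliger \cite{ML13}. They show that two stochastic estimators for the Potts model are efficient on the primal normal factor graph (NFG) at very high temperature, and on the dual NFG at very low temperature. They expect the same whenever $B(x,x')=\kappa(x-x')$ with $\kappa$ and its Fourier transform $\widehat\kappa$ both nonnegative. This leaves two questions. Can the partition function be estimated efficiently at the temperatures in between? If so, for which two-dimensional models?

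The answers that we know of each use a special feature of the model. The ferromagnetic Ising model is tractable on all graphs \cite{JS93}. For the Potts model there are algorithms away from the critical point \cite{Ullrich}, at the critical point for small $q$ \cite{GL18}, and at all temperatures for large $q$ \cite{BCHPT}. Four- and five-colourings of grids were treated only recently \cite{PR26}. The free energy can be approximated in time polynomial in $1/\epsilon$ under conditions of correlation decay \cite{GK09,Pavlov,MP13,WYZ14}, and for certain models with several phases \cite{ABMP}. For general $B$, transfer matrices give algorithms whose guaranteed running time is $e^{O(1/\epsilon)}$ \cite{Friedland,CW98}. Corner transfer matrices \cite{Baxter78,CR14} and tensor renormalization \cite{LN07} do far better in practice, but to our knowledge they have no general guarantee of efficiency.

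Here we answer both questions for the whole class (\ref{eq:model}).

\begin{theorem}
\label{thm:alg}
There is a deterministic algorithm that, given a symmetric nonnegative rational $B\neq0$, an admissible $L$ and $\epsilon\in(0,1)$, returns $\widehat Z$ with $|\widehat Z-Z_L|\leq\epsilon Z_L$. Its running time is $L^{O(\log^2q)}$ times a polynomial in $1/\epsilon$ and the length of $B$.
\end{theorem}

\begin{theorem}
\label{thm:size}
There is an absolute constant $C$ such that, for every symmetric nonnegative $B\neq0$ and every admissible $L$,
\[
0\leq\log Z_L-fL^2\leq C(\log q)^2\log L.
\]
\end{theorem}

Applying the two theorems to an even $L$ of order $1/\epsilon$ gives the following.

\begin{corollary}
For fixed $q$, the free energy of any model (\ref{eq:model}) with rational $B$ can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$ and the length of $B$.
\end{corollary}

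If $B(x,x')=\kappa(x-x')$, the eigenvalues of $B$ are the values of $\widehat\kappa$. So for the class proposed in \cite{AM14}, every $L\geq 4$ is admissible. For even $L$, the theorems also cover antiferromagnetic Potts models, proper colourings, and the hard-core model at every fugacity. Some assumptions on the weights and the graph are needed. Without symmetry, the capacity of a nearest-neighbor constraint may be uncomputable \cite{HM10}. On planar graphs of maximum degree four, the hard-core partition function at large fugacity is NP-hard to approximate \cite{GJM15}.

The main step is to show that the exterior function of an $L\times L$ block has entanglement $O(\log L)$, as conformal field theory predicts for critical models \cite{CC04}. The spins need not form a group, but $n$ independent copies of the model are always invariant under the symmetric group $\Sym_n$. We take the dual NFG with respect to $\Sym_n$. Its variables include an irreducible representation at each lattice point, whose log-dimension serves as a height. Reflections and the uniform convexity of Schatten norms show that height differences pay a quadratic penalty, in the spirit of Gaussian domination \cite{FSS76,FILS78}. As $n\to\infty$ one dual configuration dominates, and the logarithm appears as the effective resistance of the grid.

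Section~\ref{sec:prelim} sets up the NFG and its dual, and states the facts on matrix norms that we quote. Section~\ref{sec:face} bounds one local function of the dual. Section~\ref{sec:region} deduces the entanglement bound and Theorem~\ref{thm:size}. Section~\ref{sec:est} builds the estimator and proves Theorem~\ref{thm:alg}. Section~\ref{sec:conclude} extends the results to diagonal interactions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a tensor and $\|\cdot\|_p$ for the Schatten $p$-norm of a matrix. A \emph{density} is a positive semidefinite matrix of trace one. Its powers are taken on its support.

\subsection{NFG Representation}

We place a local function on each face of the lattice. Each lattice edge carries a variable in $\X^2$, which lists the spins at its two endpoints. Put $V:=\R^{\X^2}$ and $d:=q^2$. The local function $\psi\in V^{\otimes4}$ vanishes unless its four arguments agree at the corners of the face. If they agree, with corner spins $x_1,\ldots,x_4$ in cyclic order, then
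\[
\psi:=\sqrt{B(x_1,x_2)B(x_2,x_3)B(x_3,x_4)B(x_4,x_1)}.
\]
Symmetries of the lattice act on the edge variables by moving the spins, and they preserve $\psi$.

Fix a diagonal of a face, and identify the two edges on one side of it with the other two by reflection. Then $\psi$ becomes a $d^2\times d^2$ matrix $g$. For fixed spins $x_1,x_3$ on the diagonal, its block is the outer product of the vector $(\sqrt{B(x_1,z)B(z,x_3)})_z$ with itself, and all other entries are zero. Hence
\begin{equation}
g\text{ is positive semidefinite, for both diagonals.}
\label{eq:psd}
\end{equation}

For a union $R$ of faces, the \emph{exterior function} $\Phi_R$ is the product of the local functions, summed over the variables on interior edges \cite{AM11}. It is a tensor with one leg for each boundary edge. We write $\Phi_{w,y}$ for a rectangle of $w\times y$ faces. A ring of $m$ faces gives a symmetric matrix $T_m$ on $V^{\otimes m}$, and the $m\times y$ torus has partition function $Z_{m,y}=\tr T_m^y$. Apart from zero rows and columns, $T_m$ is $B^{\otimes m}$ multiplied on both sides by one diagonal matrix. So $T_m$ is positive semidefinite if $B$ is.

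We often use the following form of the Cauchy--Schwarz inequality: if some legs of $\Phi$ are joined to legs of $\Phi'$, the result has norm at most $\|\Phi\|\|\Phi'\|$. In particular $\log\|\Phi_{w,y}\|$ is subadditive in each variable, and we may define
\begin{equation}
f:=\lim_{\ell\to\infty}\ell^{-2}\log\|\Phi_{\ell,\ell}\|=\inf_\ell\,\ell^{-2}\log\|\Phi_{\ell,\ell}\|.
\label{eq:f}
\end{equation}
A checkerboard configuration shows that $f\geq2\log\max B$. We prove Theorem~\ref{thm:size} with this definition, which therefore agrees with the one in the introduction.

\begin{lemma}
\label{lem:lower}
If $L$ is admissible, then $Z_L\geq e^{fL^2}$.
\end{lemma}
\begin{proof}
Each $T_m^L$ is positive semidefinite, so $Z_{m,kL}\leq Z_{m,L}^k$. Using this in both directions gives $Z_{kL}\leq Z_L^{k^2}$. Next, cut the torus of side $2\ell$ into four squares, and give them mirror images of one boundary assignment. This shows that
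\[
Z_{2\ell}\geq(\max\Phi_{\ell,\ell})^4\geq d^{-8\ell}\|\Phi_{\ell,\ell}\|^4.
\]
Take $2\ell=kL$ and let $k\to\infty$ through even values.
\end{proof}

\subsection{Duality over the Symmetric Group}

The following is a version of the non-abelian duality transform for lattice models \cite{OP01}. The use of $\Sym_n$ to read off spectra from tensor powers goes back to \cite{KW01}; see also \cite{CVZ}.

Take $n$ copies of the model, so that an edge variable $s$ lies in $(\X^2)^n$ and $\Sym_n$ permutes its coordinates. The irreducible representations of $\Sym_n$ may be taken real and orthogonal. We call them \emph{labels}, and write $D_\alpha$ for the dimension of $\alpha$. Let $\M(\alpha,\beta)$ be the space of invariant vectors in $\alpha\otimes V^{\otimes n}\otimes\beta$. An element is a family $X=(X^s)$ of $D_\alpha\times D_\beta$ matrices. If $\|X\|=1$, Schur's lemma gives
\begin{equation}
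\sum_sX^s(X^s)^T=\frac{I}{D_\alpha},\qquad\sum_s(X^s)^TX^s=\frac{I}{D_\beta}.
\label{eq:schur}
\end{equation}
Thus $\sqrt{D_\beta}X$ is an isometric embedding of $\beta$ into $\alpha\otimes V^{\otimes n}$. As $\beta$ varies and $X$ runs over an orthonormal basis of $\M(\alpha,\beta)$, these embeddings decompose $\alpha\otimes V^{\otimes n}$ orthogonally.

Fix such bases, and orient the edges. A \emph{dual configuration} assigns a label $\alpha_v$ to each lattice point $v$, and a basis element of $\M(\alpha_v,\alpha_{v'})$ to each edge $(v,v')$. Write $D_v$ for the dimension of $\alpha_v$, and define the \emph{height} $h_v:=\frac1n\log D_v$. The embeddings above show that
\begin{equation}
|h_v-h_{v'}|\leq\log d\quad\text{for adjacent }v,v'.
\label{eq:lip}
\end{equation}
If a tensor $\phi$ has its legs on the edges of a cycle carrying $X_1,\ldots,X_k$, its \emph{dual value} is
\[
[\phi]:=\sum_{s_1,\ldots,s_k}\phi^{\otimes n}(s_1,\ldots,s_k)\,\tr(X_1^{s_1}\cdots X_k^{s_k}).
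\]
The matrices of an edge traversed backwards are transposed.

\begin{lemma}
\label{lem:dual}
Let a disc $R$ be divided into polygonal faces $F$ with arbitrary real local functions $\psi_F$. For every dual configuration on the boundary of $R$,
\[
[\Phi_R]=\sum\ \prod_{v\ {\rm interior}}D_v\ \prod_F[\psi_F],
\]
where the sum is over its extensions to the interior.
\end{lemma}
\begin{proof}
Consider an interior edge between faces $F$ and $F'$. The sum of $X\otimes X$ over the basis is the projector onto invariant vectors. It is therefore the average over $\pi_{FF'}\in\Sym_n$ of the action of $\pi_{FF'}$, where we set $\pi_{F'F}=\pi_{FF'}^{-1}$. After this substitution, the matrix indices around an interior point $v$ contract to $\tr\alpha_v(\pi)$, where $\pi$ is the ordered product of the permutations around $v$. The sum $\sum_\alpha D_\alpha\tr\alpha(\pi)$ is $n!$ if $\pi$ is the identity, and zero otherwise.

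Since $R$ is a disc, the surviving choices are those of the form $\pi_{FF'}=\pi_F\pi_{F'}^{-1}$. There are $(n!)^{\#\text{faces}-1}$ of them. The tensors $\psi_F^{\otimes n}$ and the boundary elements are invariant, so each choice gives the same value as the trivial one, namely $[\Phi_R]$. The powers of $n!$ cancel by Euler's formula.
\end{proof}

\subsection{Two Facts on Matrix Norms}

The first fact is the inequality of Ball, Carlen and Lieb \cite{BCL94}: for $1<p\leq2$,
\[
\|X+Y\|_p^2+\|X-Y\|_p^2\geq2\|X\|_p^2+2(p-1)\|Y\|_p^2.
\]
Let $5/4\leq p\leq2$ have conjugate exponent $p'$, and suppose that $\|x_0\|_p=\|G\|_{p'}=\tr Gx_0=1$. Taking $X=(x+x_0)/2$ and $Y=(x-x_0)/2$, and using $\re\tr GX\leq\|X\|_p$, we get
\begin{equation}
\re\tr Gx\leq1-\tfrac1{16}\|x-x_0\|_p^2\qquad\text{whenever }\|x\|_p\leq1.
\label{eq:convex}
\end{equation}

For the second fact, let $H$ be a finite-dimensional complex Hilbert space. Let $\xi$ be a matrix on $H\otimes\C^k$, with blocks $\xi^{ij}$ acting on $H$. A matrix on $H$ is identified with its tensor product with the identity. For $|t|<1/4$, put $1/p(t):=3/4+t$ and
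\[
N_t(\xi):=\max_{\rho,\rho'}\big\|\rho^{1/8+t/2}\,\xi\,\rho'^{\,1/8+t/2}\big\|_{p(t)},
\]
where $\rho,\rho'$ are densities on $H$. A $k^2\times k^2$ matrix $g$ acts by $(g\xi)^{i'j'}=\sum_{i,j}g_{i'j',ij}\,\xi^{ij}$. With $\langle\eta,\xi\rangle:=\tr\eta^*\xi$, let $\Lambda_t(g)$ be the least constant such that
\[
|\langle\eta,g\xi\rangle|\leq\Lambda_t(g)N_t(\xi)N_{-t}(\eta)
\]
for all $H$, $\xi$ and $\eta$. Then
\begin{equation}
\Lambda_t(g^{\otimes n})\leq\Lambda_t(g)^n.
\label{eq:mult}
\end{equation}

This is the multiplicativity of completely bounded norms \cite[Theorem~11]{DJKR}. Indeed, $N_t$ is the norm of Pisier's space $S_2[S_{p(t)}]$ \cite{Pisier}, and $\Lambda_t(g)$ is the completely bounded norm of $g:S_p\to S_{\tilde p}$, where $p=p(t)$ and $1/\tilde p=1/4+t$; see \cite[(3.5), (3.11), (3.18)]{DJKR}. Complete positivity of $g$ is not needed. By the non-commutative Fubini theorem, $g_1\otimes g_2$ factors as
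\[
S_p[S_p]\longrightarrow S_p[S_{\tilde p}]\longrightarrow S_{\tilde p}[S_p]\longrightarrow S_{\tilde p}[S_{\tilde p}].
\]
The outer maps apply $g_2$ and $g_1$ to the inner space. The middle map is the flip, which is a complete contraction for $p\leq\tilde p$ \cite[Theorems~7 and~8]{DJKR}.

\section{Behaviour of a Dual Local Function}
\label{sec:face}

Let $g$ be the matrix in (\ref{eq:psd}), so that $k=d$, and put
\[
r:=\frac1{16\log d},\qquad c:=\frac{r^2}{320}.
\]
We show that $\Lambda_0(g)\leq e^f$, and that this bound grows only to second order in $t$. Both steps use a normal form.

\begin{lemma}
\label{lem:normal}
If $N_0(\xi)=1$, there are densities $\rho,\rho'$ on $H$, an invertible density $\sigma$, and isometries $U,W$ such that
\[
\xi=\rho^{-1/8}\,U\sigma^{3/4}W^*\rho'^{\,-1/8},
\]
and the partial traces of $\tau:=U\sigma U^*$ and $\tau':=W\sigma W^*$ over $\C^d$ are $\rho$ and $\rho'$.
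\end{lemma}
\begin{proof}
Let $\rho,\rho'$ attain the maximum in $N_0(\xi)$. Write the singular value decomposition of $\zeta:=\rho^{1/8}\xi\rho'^{\,1/8}$ as $U\sigma^{3/4}W^*$, and put $G:=W\sigma^{1/4}U^*$. By polar decomposition,
\begin{equation}
\|A\xi A'\|_{4/3}\leq\|A\|_8\|A'\|_8
\label{eq:AA}
\end{equation}
for all matrices $A,A'$ on $H$.

Let $\Pi,\Pi'$ project onto the kernels of $\rho,\rho'$, and for real $\lambda$ put $\zeta_\lambda:=(\rho^{1/8}+\lambda\Pi)\xi(\rho'^{\,1/8}+\lambda\Pi')$. Then $\|\zeta_\lambda\|_{4/3}\leq(1+\lambda^8)^{1/4}$ by (\ref{eq:AA}), while $\tr G\zeta_\lambda=1$. So (\ref{eq:convex}) gives $\zeta_\lambda-\zeta=O(\lambda^4)$. Since $\zeta_\lambda$ is a polynomial of degree at most two, it is constant. The case $\lambda=1$ gives the formula for $\xi$.

For Hermitian $A$ on $H$, (\ref{eq:AA}) gives $\tr(e^{\lambda A}\tau)=\tr(Ge^{\lambda A}\zeta)\leq\|e^{\lambda A}\rho^{1/8}\|_8$, with equality at $\lambda=0$. Comparing derivatives yields $\tr A\tau=\tr A\rho$. The argument for $\tau'$ is the same.
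\end{proof}

The next lemma is a reflection argument. The trial values that it uses are close to those in Baxter's variational principle \cite{Baxter78}.

\begin{lemma}
\label{lem:flat}
For all $\xi$, we have $\langle\xi,g\xi\rangle\leq e^fN_0(\xi)^2$.
\end{lemma}
\begin{proof}
A \emph{frame} on a rectangle $R$ consists of invertible densities $\rho_1,\ldots,\rho_4$ at its corners, and a family of matrices $X_k^s$ for the side from corner $k$ to corner $k+1$. Here $s$ ranges over assignments to that whole side, and we require
\[
\sum_sX_k^s(X_k^s)^*=\rho_k,\qquad\sum_s(X_k^s)^*X_k^s=\rho_{k+1}.
\]
The \emph{value} of the frame is
\[
\nu:=\sum_{s_1,\ldots,s_4}\Phi_R(s_1,\ldots,s_4)\,\tr\prod_{k=1}^4\rho_k^{-1/4}X_k^{s_k}.
\]
Each family has Euclidean norm one, so
\begin{equation}
|\nu|\leq\|\Phi_R\|\prod_k\|\rho_k^{-1/4}\|_\infty.
\label{eq:frame}
\end{equation}

Write $\nu=\sum_s\tr(A^sX_4^s)$, where $A^s$ collects the other factors. Then $|\nu|^2\leq\sum_s\tr A^s(A^s)^*$. The sum over $s$ glues $R$ to its mirror image along the fourth side. The right-hand side is thus the value of a frame on the doubled rectangle, with corners $\rho_2,\rho_3,\rho_3,\rho_2$ and sides
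\[
X_2^s,\qquad X_3^s\rho_4^{-1/2}(X_3^{s'})^*,\qquad(X_2^s)^*,\qquad(X_1^{s'})^*\rho_1^{-1/2}X_1^s.
\]
The frame conditions for the two long sides follow by summing over the inner index first.

Double alternately in the two directions, $j$ times each. The corner matrices always come from the original four. So (\ref{eq:frame}) gives $|\nu|^{4^j}\leq C'\|\Phi_{2^j,2^j}\|$, with $C'$ independent of $j$. By (\ref{eq:f}), every frame on a single face has $|\nu|\leq e^f$.

Finally, let $N_0(\xi)=1$ and apply Lemma~\ref{lem:normal}. Let $X^i$ and $Y^j$ be the blocks of $U\sigma^{1/2}$ and $\sigma^{1/2}W^*$, so that $\xi^{ij}=\rho^{-1/8}X^i\sigma^{-1/4}Y^j\rho'^{\,-1/8}$. After restricting to supports, the corners $\rho,\sigma,\rho',\sigma$ and the sides $X,Y,Y^*,X^*$ form a frame on one face. Its value is $\langle\xi,g\xi\rangle$.
\end{proof}

\begin{lemma}
\label{lem:stable}
For $|t|\leq r/2$, we have $\Lambda_t(g)\leq\exp(f+40t^2/r^2)$.
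\end{lemma}
\begin{proof}
Let $N_t(\xi)\leq1$ and $N_{-t}(\eta)\leq1$, and put $\mu:=(\xi+\eta)/2$. By (\ref{eq:psd}) and Lemma~\ref{lem:flat},
\[
\re\langle\eta,g\xi\rangle\leq\langle\mu,g\mu\rangle\leq e^fN_0(\mu)^2.
\]
Since $\xi$ may be multiplied by a phase, it suffices to prove that $N_0(\mu)\leq1+20t^2/r^2$. Assume $\mu\neq0$, apply Lemma~\ref{lem:normal} to $\mu/N_0(\mu)$, and define the linear form
\[
\varphi(\zeta):=\tr\big(W\sigma^{1/4}U^*\rho^{1/8}\zeta\rho'^{\,1/8}\big).
\]
Then $\varphi(\mu)=N_0(\mu)$. Let $p=p(t)$, which lies in $[5/4,2]$, and put
\[
x:=\rho^{1/8+t/2}\xi\rho'^{\,1/8+t/2},\qquad x_0:=U\sigma^{3/4+t}W^*,\qquad G(z):=\rho'^{\,z/2}W\sigma^{1/4-t-z}U^*\rho^{z/2}.
\]
We have $\|x\|_p\leq1$, $\|x_0\|_p=\|G(0)\|_{p'}=\tr G(0)x_0=1$, and $\varphi(\xi)=\tr G(-t)x$.

We claim that $\|G(z)\|_{p'}\leq2$ for complex $|z|\leq r$. With $b:=1/8-t/2=1/(2p')$,
\[
G(z)=\big(\rho'^{\,z/2}\tau'^{\,b-z/2}\big)\,WU^*\,\big(\tau^{b-z/2}\rho^{z/2}\big).
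\]
It is enough to bound the $1/b$-norm of each bracket by $d^{|z|/2}$, and by symmetry we treat the second. Imaginary powers are partial isometries, so we may take $z$ real. For $z>0$, the bound is H\"older's inequality, since $\|\rho^{z/2}\otimes I\|_{2/z}=d^{z/2}$. For $z<0$, we use $\tau\leq d\,\rho\otimes I$, which holds for rank-one $\tau$ by the Schmidt decomposition and in general by linearity. The power $|z|$ is operator monotone, so $\|\tau^{|z|/2}\rho^{-|z|/2}\|_\infty\leq d^{|z|/2}$. As $\|\tau^b\|_{1/b}=1$, the claim follows.

Cauchy's estimates now give
\[
\|G'(0)\|_{p'}\leq2/r,\qquad\|G(-t)-G(0)+tG'(0)\|_{p'}\leq4t^2/r^2.
\]
Direct differentiation gives
\[
\omega:=\tr G'(0)x_0=\tfrac12\tr\rho\log\rho+\tfrac12\tr\rho'\log\rho'-\tr\sigma\log\sigma,
\]
which does not depend on $t$. With $\Delta:=\|x-x_0\|_p$, we obtain
\[
\re\varphi(\xi)\stackrel{(\ref{eq:convex})}{\leq}1-\frac{\Delta^2}{16}-t\omega+\frac{2|t|\Delta}r+\frac{4t^2}{r^2}\leq1-t\omega+\frac{20t^2}{r^2}.
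\]
The same argument with $-t$ gives $\re\varphi(\eta)\leq1+t\omega+20t^2/r^2$. The linear terms cancel in the average, which is $\varphi(\mu)$.
\end{proof}

For a face $F$ with corners $v_1,\ldots,v_4$ in cyclic order, let $\D_F:=(h_{v_1}-h_{v_3})^2+(h_{v_2}-h_{v_4})^2$.

\begin{proposition}
\label{prop:face}
For every $n$ and every dual configuration on a face $F$,
\[
|[\psi]|\leq\exp\Big(n\Big(f-\frac14\sum_{v\in F}h_v-c\,\D_F\Big)\Big).
\]
\end{proposition}
\begin{proof}
Let the labels at $v_1,\ldots,v_4$ be $\alpha,\gamma,\beta,\gamma'$. Let $X,Y$ be the edge elements along the path $v_1v_2v_3$, and $X',Y'$ those along $v_1v_4v_3$. Put $\xi^{ij}:=X^iY^j$ and $\eta^{ij}:=X'^iY'^j$, padded with zeros to square blocks. Then $[\psi]=\langle\eta,g^{\otimes n}\xi\rangle$.

Let $p=p(t)$. By (\ref{eq:schur}), the completely positive map $A\mapsto\sum_i(X^i)^TAX^i$ has norm $1/D_\alpha$ on $S_1$ and $1/D_\gamma$ on $S_\infty$. By interpolation, its norm on $S_p$ is at most $D_\alpha^{-3/4-t}D_\gamma^{-1/4+t}$. For a density $\rho$, the compression of $\rho^{1/4+t}$ to the space of $\alpha$ has $p$-norm at most $D_\alpha^{1/2}$, by H\"older's inequality. Regarding $X$ as a column of blocks, we get
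\[
\|\rho^{1/8+t/2}X\|_{2p}^2\leq D_\alpha^{-1/4-t}D_\gamma^{-1/4+t}.
\]
The row of blocks $Y$ satisfies the same bound with $\beta$ in place of $\alpha$. Since $\xi=XY$,
\[
N_t(\xi)\leq(D_\alpha D_\beta)^{-1/8-t/2}D_\gamma^{-1/4+t},
\]
and likewise for $N_{-t}(\eta)$. By (\ref{eq:mult}) and Lemma~\ref{lem:stable},
\[
\frac1n\log|[\psi]|\leq f-\frac14\sum_{v\in F}h_v+t(h_{v_2}-h_{v_4})+\frac{40t^2}{r^2}.
\]
Choose $t=-r^2(h_{v_2}-h_{v_4})/80$, which has $|t|\leq r/2$ by (\ref{eq:lip}). The last two terms sum to $-2c(h_{v_2}-h_{v_4})^2$. Average this with the bound from the other diagonal.
\end{proof}

At an interior lattice point, the four factors $D_v^{-1/4}$ from this proposition cancel the factor $D_v$ in Lemma~\ref{lem:dual}. What remains in the bulk is the exact free energy and a quadratic penalty.

\section{Behaviour of Rectangles and Cylinders}
\label{sec:region}

From now on we scale $B$ so that $f=0$. Call a rectangle \emph{balanced} if the ratio of its sides is at most $16$. A vector $u\in V^{\otimes m}$ has $m-1$ \emph{flattenings}, the $j$th being the matrix whose rows are indexed by the first $j$ legs. The \emph{rank} of $u$ is the largest rank of a flattening, and $\|u\|_*$ is the largest $1$-norm of a flattening. Note that $\|u\|\leq\|u\|_*$.

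\begin{proposition}
\label{prop:region}
There is an absolute constant $C_0$ such that the following hold for $L\geq4$ and $K:=L^{C_0\log^2q}$.
\begin{enumerate}
\item[(a)] Let $R$ be a balanced rectangle with sides at most $2L$. Split its boundary into two arcs, and view $\Phi_R$ as a matrix between them. Then $\|\Phi_R\|\leq\|\Phi_R\|_1\leq K$.
\item[(b)] If $4\leq m\leq2L$ and $m/16\leq y\leq m$, then $\|T_m^yu\|_*\leq K\|u\|$ for all $u$.
\item[(c)] If $4\leq m\leq2L$, $1\leq y\leq m$, and $u$ has rank at most $\chi$, then $\|T_m^yu\|_*\leq K\sqrt\chi\,\|u\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case the tensor is the exterior function $\Phi$ of a disc. For (b) and (c), the disc is a cylinder of height $y$ whose bottom is closed by one $m$-sided face with local function $u$. We assume $\|u\|=1$. Let $a,b$ be the boundary points at which the two arcs meet. On the cylinder, $a$ is the top point between legs $m$ and $1$, and $\bar a,\bar b$ are the bottom points below $a,b$.

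\emph{Passing to the dual.} Give $a$ the trivial label, so that $h_a=0$. Take a dual configuration on one arc from $a$ to $b$. Composing the embeddings described after (\ref{eq:schur}), the product of its edge matrices times $\prod_vD_v^{1/2}$, over the points of the arc, embeds $\alpha_b$ isometrically in the $n$-fold space of that arc. These embeddings decompose that space orthogonally.

The matrix $\Phi^{\otimes n}$ intertwines the actions of $\Sym_n$ on the two arcs. By Schur's lemma, its block for a pair of such embeddings vanishes unless the two labels at $b$ agree. In that case the block is a multiple of the identity, with trace $D_b^{1/2}\prod_{v\text{ boundary}}D_v^{1/2}\,[\Phi]$. The triangle inequality and Lemma~\ref{lem:dual} give
\begin{equation}
\|\Phi\|_1^n\leq\sum D_b^{1/2}\prod_{v\ {\rm boundary}}D_v^{1/2}\prod_{v\ {\rm interior}}D_v\prod_F|[\psi_F]|,
\label{eq:sum}
\end{equation}
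where the sum is over dual configurations with trivial label at $a$.

For a fixed disc, this sum has polynomially many terms in $n$. To see this, let $E=V^{\otimes k}$, where $k$ is the number of edges. Every label that appears occurs in $E^{\otimes n}$, as one sees by following a path from $a$. So the number of choices for one edge and its two labels is at most the dimension of the invariant subspace of $(E\otimes V\otimes E)^{\otimes n}$. This is a symmetric power of a fixed space. Hence, on taking $n$th roots and letting $n\to\infty$, it suffices to bound each term of (\ref{eq:sum}) separately.

\emph{One term.} For a rectangle, Proposition~\ref{prop:face} cancels the dimension factors except at the corners and at $b$. With $\D:=\sum_F\D_F$ over the square faces,
\begin{equation}
\frac1n\log(\text{term})\leq\frac12h_b+\frac14\sum_{v\ {\rm corner}}h_v-c\D.
\label{eq:rect}
\end{equation}
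For a cylinder, start the trace in $[u]$ at $\bar a$. By (\ref{eq:schur}), $\sum_s\|X_1^{s_1}\cdots X_m^{s_m}\|^2=\prod_{v\neq\bar a}D_v^{-1}$, over the bottom points. Also $|\tr A|\leq D_{\bar a}^{1/2}\|A\|$. So $|[u]|\leq D_{\bar a}\prod_{v\text{ bottom}}D_v^{-1/2}$, and
\begin{equation}
\frac1n\log(\text{term})\leq\frac12h_b+h_{\bar a}-c\D.
\label{eq:cyl}
\end{equation}

\emph{Heights.} Let $\bar h_F$ be the mean height of the corners of a square face $F$. For adjacent faces, $4(\bar h_F-\bar h_{F'})$ is a signed sum of their four diagonal differences. Thus $(\bar h_F-\bar h_{F'})^2\leq(\D_F+\D_{F'})/4$, and the Dirichlet energy of $\bar h$ is at most $\D$. The effective resistance between any two vertices of a balanced grid with sides at most $2L$ is at most $C_1\log L$, for an absolute constant $C_1$. Moreover $|h_v-\bar h_F|\leq\log d$ for $v\in F$, by (\ref{eq:lip}). So any two points in a common balanced rectangle of faces have heights differing by at most
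\[
\Omega:=2\log d+\sqrt{C_1\D\log L}.
\]

In case (a), and in case (b) after cutting the cylinder open, all heights are therefore at most $\Omega$. Both (\ref{eq:rect}) and (\ref{eq:cyl}) are then at most
\[
2\Omega-c\D\leq4\log d+\frac{C_1\log L}c\leq\log K,
\]
for a suitable $C_0$.

In case (c), squares of side $y$ give $h_{\bar a}\leq\Omega$ and $h_b\leq h_{\bar b}+\Omega$. The flattening of $u$ along the arc from $\bar a$ to $\bar b$ has a column space $E'$ of dimension at most $\chi$. If $[u]\neq0$, the product of the edge elements along this arc projects to a nonzero invariant vector in $\alpha_{\bar a}\otimes E'^{\otimes n}\otimes\alpha_{\bar b}$. Hence $D_{\bar b}\leq\chi^nD_{\bar a}$. So (\ref{eq:cyl}) is at most $2\Omega-c\D+\frac12\log\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The lower bound is Lemma~\ref{lem:lower}. The torus is obtained by joining four balanced rectangles, none of them to itself. So $Z_L\leq K^4$ by part (a).
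\end{proof}

Since $\|\Phi_{L,L}\|\geq1$ by (\ref{eq:f}), part (a) says that the normalized exterior function of a square has R\'enyi entanglement entropy of order $1/2$ at most $2\log K$ across any arc. We also record a consequence of part (b) with $y=m$. As $T_m$ is symmetric,
\begin{equation}
\|T_m\|_\infty^y\leq K\qquad\text{for }0\leq y\leq m.
\label{eq:power}
\end{equation}

\section{A Deterministic Estimator}
\label{sec:est}

Proposition~\ref{prop:region} suggests merging blocks and truncating. Done naively, this may lose a factor $K$ in accuracy at each of $\log L$ scales. We avoid the loss by following each merge with a correction that squares the error. Merging and refining subspaces is also the plan of \cite{ALVV} for quantum chains.

\subsection{Propagation along a Cylinder}

A vector in $V^{\otimes m}$ of rank at most $\chi$ is stored as a path-shaped NFG, or matrix product, with internal alphabets of size at most $\chi$. Inner products and singular value decompositions of flattenings take time polynomial in $m,d,\chi$ \cite{Oseledets}. Applying $T_m$ multiplies the internal alphabet sizes by at most $d^2$.

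We truncate by soft thresholding, following Bachmayr and Schneider \cite{BS17}. Given $v$ and $\chi$, let $\lambda:=\|v\|/\sqrt\chi$. Let ${\cal S}_j$ replace each singular value $s$ of the $j$th flattening by $\max(s-\lambda,0)$, and put $\Sh_\chi(v):={\cal S}_{m-1}\circ\cdots\circ{\cal S}_1(v)$.

\begin{lemma}
\label{lem:shrink}
The vector $\Sh_\chi(v)$ has rank at most $\chi$ and norm at most $\|v\|$. For every $x$,
\begin{equation}
\|\Sh_\chi(v)-x\|\leq\|v-x\|+m\chi^{-1/4}\sqrt{\|v\|\,\|x\|_*}.
\label{eq:shrink}
\end{equation}
Moreover, let $4\leq m\leq2L$, let $v_0=u$ have rank at most $\chi_0$, and put $v_i:=\Sh_\chi(T_mv_{i-1})$. Then for $y\leq m$,
\begin{equation}
\|v_y-T_m^yu\|\leq m^2K^2(\chi_0/\chi)^{1/4}\|u\|.
\label{eq:evolve}
\end{equation}
\end{lemma}
\begin{proof}
On a given vector, ${\cal S}_j$ acts as a linear contraction on the first $j$ legs. It can equally be written as one on the remaining legs. So it increases neither the norm nor the rank of any flattening. At most $\chi$ singular values exceed $\lambda$, which proves the first statement.

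For fixed $\lambda$, the map ${\cal S}_j$ is the proximal map of a multiple of the nuclear norm, and so is $1$-Lipschitz. Also $\|{\cal S}_j(x)-x\|^2=\sum\min(s,\lambda)^2\leq\lambda\|x\|_*$, the sum being over the singular values of the flattening of $x$. Each ${\cal S}_j$ therefore increases the distance to $x$ by at most $\sqrt{\lambda\|x\|_*}$. This gives (\ref{eq:shrink}).

By (\ref{eq:power}), $\|T_mv_{i-1}\|\leq K\|u\|$. By Proposition~\ref{prop:region}(c), $\|T_m^iu\|_*\leq K\sqrt{\chi_0}\|u\|$. So step $i$ adds at most $mK(\chi_0/\chi)^{1/4}\|u\|$ to the error. The later steps together multiply this by at most $K$, again by (\ref{eq:power}).
\end{proof}

\subsection{Subspaces for the Sides of a Block}

Enlarging $C_0$ if necessary, we have $K\geq d$. Put
\[
\delta:=\frac\epsilon{8K^2},\qquad\delta':=\frac{\delta^4}{16K^6},\qquad\chi:=\Big\lceil\big(12LK^3/\delta'\big)^4\Big\rceil,\qquad\chi':=\chi^{11}.
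\]
Call an orthogonal projector $P$ on $V^{\otimes w}$ \emph{small} if $P=JJ^T$, where $J$ is an isometry with at most $\chi$ columns, stored as a matrix product with internal sizes at most $\chi$ and with the column index at its right end. We write $P\Phi_{w,y}$ and $\Phi_{w,y}P$ for the action of $P$ on the top and the bottom side. By reflection, these two tensors have the same norm.

\begin{proposition}
\label{prop:spaces}
In time polynomial in $\chi$, one can compute small projectors $P_{w,y}$ with
\[
\|(I-P_{w,y})\Phi_{w,y}\|\leq\delta
\]
for all $y\in\{2,4,8,\ldots\}$ and all $w\leq L$ with $y\leq w\leq2y$.
\end{proposition}
\begin{proof}
For $y=2$ take the identity, which is small because $d^4\leq\chi$. Suppose that the projectors for height $y$ are known, and let $w\leq L$ satisfy $2y\leq w\leq4y$. We construct $P_{w,2y}$.

\emph{Merging.} Let $w_1=\lfloor w/2\rfloor$, $w_2=\lceil w/2\rceil$, and $P:=P_{w_1,y}\otimes P_{w_2,y}$. We have
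\[
I-P=(I-P_{w_1,y})\otimes I+P_{w_1,y}\otimes(I-P_{w_2,y}).
\]
Splitting the rectangle in two and using Proposition~\ref{prop:region}(a) gives
\begin{equation}
\|(I-P)\Phi_{w,y}\|\leq2K\delta.
\label{eq:merge}
\end{equation}

\emph{Propagating.} Let $A$ be the tensor $\Phi_{w,y}P$, viewed as a matrix whose rows are indexed by the top side. Then $\|A\|_1\leq K$. Put $M:=AA^T$. Regard a matrix on $V^{\otimes w}$ as a vector in $V^{\otimes2w}$, by listing its row legs and then the mirror image of its column legs. A rectangle joined to its mirror image along both vertical sides is a cylinder, so
\[
M=T_{2w}^yP.
\]
The same identity at height $y/2$ shows that $\|T_{2w}^{y/2}P\|\leq\|\Phi_{w,y/2}\|^2\leq K^2$. Since $y/2\geq2w/16$, Proposition~\ref{prop:region}(b) gives
\[
\|M\|_*\leq K^3.
\]
This bound does not involve $\chi$, which is why the ranks do not grow from one scale to the next.

The vector $P$ has rank at most $\chi^2$ and norm at most $\chi$. Propagate it for $y$ steps with $\Sh_{\chi'}$. By (\ref{eq:evolve}), the result $M'$ satisfies $\|M'-M\|\leq4L^2K^2\chi^{-5/4}\leq\delta'/4$. In particular $\|M'\|\leq2K^3$. By (\ref{eq:shrink}), the vector $M'':=\Sh_\chi(M')$ satisfies
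\[
\|M''-M\|\leq\delta'/4+3LK^3\chi^{-1/4}\leq\delta'/2.
\]
Orthogonalize the matrix product of $M''$ from the left. Its first $w$ factors form an isometry whose range contains the column space of the matrix $M''$. Let $P'$ be the corresponding small projector, or zero if $M''=0$. Then
\begin{equation}
\|(I-P')M\|\leq\delta'.
\label{eq:range}
\end{equation}

\emph{The new error.} By (\ref{eq:range}), $\|(I-P')A\|_\infty\leq\sqrt{\delta'}$. Hence
\[
\|(I-P')A\|^2\leq\sqrt{\delta'}\,\|A\|_1\leq\frac{\delta^2}{4K^2}.
\]
Now $\Phi_{w,2y}$ consists of two copies of $\Phi_{w,y}$, one above the other. Insert $I=P+(I-P)^2$ between them, and give one factor $I-P$ to each copy. Then
\[
\|(I-P')\Phi_{w,2y}\|\leq\|(I-P')A\|\,\|\Phi_{w,y}\|+\|(I-P)\Phi_{w,y}\|^2\stackrel{(\ref{eq:merge})}{\leq}\frac\delta2+4K^2\delta^2\leq\delta.
\]
So we may take $P_{w,2y}:=P'$. There are $O(L)$ pairs $(w,y)$, and each takes time polynomial in $\chi$.
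\end{proof}

\subsection{Closing the Torus}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $y$ be the power of two with $2y\leq L<4y$. Put $P:=P_{\lfloor L/2\rfloor,y}\otimes P_{\lceil L/2\rceil,y}$ and $Q:=I-P$. The cylinder $T_L^y$ consists of two rectangles, so $\|QT_L^y\|\leq2K\delta$, as in (\ref{eq:merge}). By (\ref{eq:power}),
\[
|Z_L-\tr PT_L^L|=\big|\tr\big(QT_L^y\,T_L^{L-2y}\,T_L^yQ\big)\big|\leq4K^3\delta^2\leq\epsilon/4.
\]
The range of $P$ has an orthonormal basis of at most $\chi^2$ vectors $u$, each of rank at most $\chi$. Propagate each $u$ for $L$ steps with $\Sh_{\chi'}$, call the result $v(u)$, and return
\[
\widehat Z:=\sum_u\langle u,v(u)\rangle.
\]
By (\ref{eq:evolve}), $|\widehat Z-\tr PT_L^L|\leq L^2K^2\chi^{-1/2}\leq\epsilon/4$. Thus $|\widehat Z-Z_L|\leq\epsilon/2$, while $Z_L\geq1$ by Lemma~\ref{lem:lower}. The number of operations is polynomial in $\chi=L^{O(\log^2q)}\epsilon^{-16}$.

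The algorithm does not need to know $f$. All thresholds are relative, so scaling $B$ leaves the projectors unchanged and multiplies $\widehat Z$ and $Z_L$ by the same factor.

Finally, we account for rounding. Run the algorithm with $\max B=1$, so that $0\leq f\leq\log q$. Every vector then differs from its counterpart at $f=0$ by a scalar factor at most $q^{O(L^2)}$. The operations are square roots, products, orthogonalizations and singular value decompositions of matrices of size polynomial in $\chi$. These can be carried out with backward error $2^{-k}$ in time polynomial in $\chi$ and $k$. A perturbation of a stored vector only adds a term to the error recursion of Lemma~\ref{lem:shrink}. The choice of $P'$ enters the analysis only through (\ref{eq:range}). Both that inequality and the final estimate hold with a factor two to spare, so a value of $k$ polynomial in $\chi$ suffices.
\end{proof}

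With $\max B=1$, changing the entries of $B$ by $2^{-k}$ changes $Z_L$ by at most $q^{O(L^2)}2^{-k}$. So Theorem~\ref{thm:alg} also applies to real weights given to polynomially many bits, such as those of the clock model.

\section{Concluding Remarks: Beyond Nearest Neighbors}
\label{sec:conclude}

Duality over the spin alphabet exchanges high and low temperatures. Duality over the symmetric group gives a bound in which the temperature does not appear. The argument used little about the form of $\psi$: it is nonnegative, it is invariant under the symmetries of the square, and it satisfies (\ref{eq:psd}). The product form of $T_m$ was needed only for odd $L$ in Lemma~\ref{lem:lower}. For even $L$, both theorems therefore hold for every nonzero weight on the four corner spins of a face that has these three properties. (Reflecting one face of maximal weight replaces the checkerboard configuration.)

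As an example, let diagonally adjacent spins also interact, through a symmetric nonnegative weight $B'$. This multiplies $\psi$ by $B'(x_1,x_3)B'(x_2,x_4)$.

\begin{lemma}
If $B'$ is positive semidefinite, the new local function satisfies (\ref{eq:psd}).
\end{lemma}
\begin{proof}
For fixed $x_1,x_3$, the block of $g$ is $B'(x_1,x_3)\,\Delta B'\Delta$, where $\Delta$ is the diagonal matrix with entries $\sqrt{B(x_1,z)B(z,x_3)}$.
\end{proof}

In particular, for even $L$ one may add any diagonal interaction $\kappa'(x-x')$ with $\kappa'$ and $\widehat{\kappa'}$ nonnegative, provided that the resulting $\psi$ is not zero.

The results have several limits. The degree of the polynomial is very large, and we make no claim about performance in practice. For odd $L$ and indefinite $B$, the estimator has additive error at most $\epsilon e^{fL^2}$, which may exceed $Z_L$. We have not treated free boundaries, unequal horizontal and vertical couplings, or couplings that vary in space.

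\end{document}
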